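# Confidence Intervals for Parameters in High-dimensional Dense Vector Autoregression with Common Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for an entry of the transition matrix of a high-dimensional vector autoregression have relied on that matrix being very sparse. We show that sparsity is not needed when the error variances share an unobserved, rapidly fluctuating common factor. We recover the factor from the cross-sectional dispersion of the series and use it for de-biasing. If the factor has amplitude $\tau$ and a diagonal loading matrix, the estimator is asymptotically normal, with standard error of order $1/(\tau\sqrt n)$, for every transition matrix of operator norm at most $\rho<1$. Neither this matrix nor the precision matrix has to be sparse, the errors may be non-Gaussian, and the dimension may be arbitrarily large. Other stable transition matrices are covered up to nearly linear sparsity, and non-diagonal loadings are covered when their inverse is sparse. A multiplier bootstrap gives simultaneous intervals. Lower bounds show that the rate is optimal and that constant or smoothly varying volatility admits no such result.

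*Keywords:* Bootstrap, De-biasing, Granger causality, Heteroscedasticity, Minimax lower bound

## 1 Introduction

A vector autoregression (VAR) explains each of $p$ time series by the past of all of them, and the entries of its transition matrix $A$ measure Granger-causal effects. For asset returns and disaggregated economic data, $p$ often exceeds the sample size $n$. If the rows of $A$ are sparse, the Lasso still estimates them consistently (Basu and Michailidis, 2015).

Confidence intervals have required much more. Zhu and Liu (2020) studied the de-biased Lasso of Zhang and Zhang (2014) and van de Geer et al. (2014) in a VAR with i.i.d. Gaussian errors. Their Theorem 2 gives asymptotic normality when the row sparsities $s_i$ of $A$ and $q_j$ of the precision matrix of the series are both $o(\sqrt n/\log p)$; see also Zheng and Raskutti (2019). Their bootstrap needs $s_i=o(\sqrt n/(\log p)^{3/2})$. They left open heteroscedastic errors, non-Gaussian errors and simultaneous inference.

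Other work treats more general errors, joint inference and nonstationarity (Krampe et al., 2021; Chernozhukov et al., 2021; Adamek et al., 2023; Zhang, 2023; Bodelet et al., 2026), always under exact or approximate sparsity. Deshpande et al. (2023) replace sparsity of the precision matrix by an $\ell_1$ bound and keep $s_i=o(\sqrt n/\log p)$.

In regression with independent observations, this threshold is necessary in general (Cai and Guo, 2017). It can be passed if the precision matrix of the regressors is known or sparse (Javanmard and Montanari, 2018; Bellec and Zhang, 2022; Bradic et al., 2022). In a VAR, however, that matrix depends on $A$ and is typically dense when $A$ is. Independent non-Gaussian noise also relaxes the threshold, given consistent nuisance estimates (Mackey et al., 2018; Jin et al., 2025). Lahiry and Tieplova (2026) allow dense coefficients with $p\asymp n$, for exogenous regressors that follow independent autoregressions with known coefficients.

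In this article we use heteroscedasticity in place of sparsity. An unexpected rise in volatility at date $t$ enlarges the current error and leaves the past unchanged. It therefore separates the effect of that error from the effect of the past, however many coefficients the latter involves. Using variance shifts as instruments is due to Rigobon (2003), Rigobon and Sack (2004) and Lewbel (2012), who identify simultaneous effects in fixed dimension. Measuring common volatility from a cross-section is also familiar (Connor et al., 2006; Herskovic et al., 2016). To our knowledge, these ideas have not been used to remove sparsity from high-dimensional inference. We obtain three results.

First, we prove asymptotic normality with no condition on $s_i$ or $q_j$ and no upper bound on $p$. The rate is $\sqrt n$ when the volatility has fixed amplitude, even if no row of $A$ can be estimated consistently. The basic estimator needs only one low-dimensional regression, shared by all $p^2$ entries.

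Second, we construct simultaneous bootstrap intervals. We extend both results to an estimated initial matrix and to non-diagonal volatility loadings.

Third, we prove lower bounds. Fluctuating volatility is a hypothesis that Zhu and Liu (2020) do not make, and we show that it cannot be omitted. A simple switching rule gives one procedure that is valid under their assumptions and under ours.

**Notation.** The $j$th unit vector is $u_j$, and $a_i^\top$ is the $i$th row of $A=(a_{ij})$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Positive constants $c,C$ depend only on the constants in the assumptions and may change between lines. Limits are taken along arbitrary sequences of models satisfying the assumptions, so the results are uniform over these models.

Section 2 describes the methods, Section 3 states the results and Section 4 discusses their limits. All proofs are in the supplementary material.

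## 2 Methods

We observe $y_0,\dots,y_n$ from
$$
y_t=Ay_{t-1}+e_t,\qquad \operatorname{Var}(e_t)=\Sigma_e+h_t\Lambda,\qquad t\in\mathbb Z, \tag{1}
$$
where the $e_t$ are independent and centered, and $y_t=\sum_{l\ge0}A^le_{t-l}$. The matrices $\Sigma_e,\Lambda$ and the scalars $h_t$ are unknown. We treat $h_t$ as nonrandom. Random volatility that is independent of the standardized errors is covered by conditioning.

There are two leading cases. If $\Lambda$ is diagonal, the idiosyncratic variances move together and $\Sigma_e$ may be dense. If $\Lambda=\Sigma_e$, the whole error vector is rescaled. The two heteroscedastic error distributions simulated by Zhu and Liu (2020) belong to both cases. Their theory concerns $h_t\equiv0$.

### 2.1 De-biasing by volatility

With $\Sigma=\sum_{l\ge0}A^l\Sigma_e(A^l)^\top$, model (1) gives
$$
\operatorname{Var}(y_t)=\Sigma+h_t\Lambda+\sum_{l\ge1}h_{t-l}A^l\Lambda(A^l)^\top,\qquad E(y_{t+1}y_t^\top)=A\operatorname{Var}(y_t). \tag{2}
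$$
The coefficients of $h_t$ in these two matrices are $\Lambda$ and $A\Lambda$. For diagonal $\Lambda$, the entry $a_{ij}$ is thus a ratio of two scalar regression coefficients.

To recover the volatility, take an initial matrix $\tilde A$, which may be zero, and define the dispersion
$$
D_t=\|y_t-\tilde Ay_{t-1}\|_2^2/p .
$$
It fluctuates by only $O_p(p^{-1/2})$ around its mean, which is
$$
ED_t=\text{const}+\sum_{l\ge0}f_lh_{t-l},\qquad f_0=\frac{\operatorname{tr}\Lambda}{p},\qquad f_l=\frac{\|(A-\tilde A)A^{l-1}\Lambda^{1/2}\|_F^2}{p}\quad(l\ge1). \tag{3}
$$

Let $\mathcal T$ be an interval of dates, by default $\{L+1,\dots,n-1\}$. Let $\hat w_t$ be the least squares residual of $D_t$ on $(1,D_{t-1},\dots,D_{t-L})$ over $\mathcal T$. Given $\beta_i,\omega_j\in\mathbb R^p$, put $\hat Z_{tj}=\hat w_t\,\omega_j^\top y_t$ and
$$
\hat a_{ij}=\beta_{ij}+\frac{\sum_{t\in\mathcal T}\hat Z_{tj}(y_{i,t+1}-\beta_i^\top y_t)}{\sum_{t\in\mathcal T}\hat Z_{tj}y_{jt}}. \tag{4}
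$$
This is the de-biased Lasso formula with $\hat Z_{tj}$ in place of the nodewise residual. For diagonal $\Lambda$ we take $\omega_j=u_j$, and any bounded $\beta_i$ will do. The choice $\beta_i=0$ gives
$$
\hat a_{ij}=\sum_t\hat w_ty_{jt}y_{i,t+1}\Big/\sum_t\hat w_ty_{jt}^2 .
$$

### 2.2 Standard errors and bootstrap

The summands in (4) are serially correlated, so we work with blocks.

**Algorithm 1** (intervals for a set $\mathcal G$ of pairs $(i,j)$).

1. Compute $\hat w$ once, and then $\hat a_{ij}$ for $(i,j)\in\mathcal G$.
2. Let $\hat\varepsilon_{t,ij}$ be the residual from regressing $\{y_{i,t+1}-\beta_i^\top y_t-(\hat a_{ij}-\beta_{ij})y_{jt}\}\,\omega_j^\top y_t$ on $(1,D_t,\dots,D_{t-L})$.
3. Cut $\mathcal T$ into consecutive blocks $I_1,\dots,I_N$ of lengths between $\ell$ and $2\ell$. Put
$$
\hat R_{b,ij}=\sum_{t\in I_b}\hat w_t\hat\varepsilon_{t,ij},\qquad \widehat{se}_{ij}=\Big(\sum_b\hat R_{b,ij}^2\Big)^{1/2}\Big/\Big|\sum_t\hat Z_{tj}y_{jt}\Big| .
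$$
4. With i.i.d. $\mathcal N(0,1)$ multipliers $W_b$, let $q^*_{1-\alpha}$ be the conditional $1-\alpha$ quantile of $\max_{\mathcal G}|\sum_bW_b\hat R_{b,ij}|/(\sum_b\hat R_{b,ij}^2)^{1/2}$.
5. Return the intervals $\hat a_{ij}\pm q^*_{1-\alpha}\widehat{se}_{ij}$.

### 2.3 Estimated inputs

For non-diagonal $\Lambda$, we learn $\omega_j$ and $\beta_i$ from earlier data. For a series $Y_t$, call $\mathcal S(Y)=\hat w^\top Y/\|\hat w\|_2^2$ its volatility slope. This is applied entrywise to vectors and matrices, as is $\operatorname{soft}(x,\mu)=\operatorname{sign}(x)(|x|-\mu)_+$.

**Algorithm 2** (estimated inputs, with a small constant $\zeta>0$).

1. Compute $\tilde A$ from the first quarter of the sample, or set it to zero.
2. Cut the second quarter into consecutive folds $0,\dots,L$ of nearly equal length. Drop the first $\lceil\sqrt n\rceil$ dates of each fold and of the second half of the sample. Let $\mathcal S_k$ be the slope computed on fold $k$. Put $\lambda=n^\zeta/\|\hat w\|_2$, with $\hat w$ from fold $0$.
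3. Let $\omega_j$ minimize $\|\omega\|_1$ subject to $\|\mathcal S_0(y_ty_t^\top)\omega-u_j\|_\infty\le\lambda$. Take $\omega_j=u_j$ if this is infeasible.
4. Start from $\beta^0=0$ and put $\eta=(\log n/L)^{1/2}$. For $k=1,\dots,L$, set
$$
x^k=\operatorname{soft}\big(\mathcal S_k\{y_t(y_{i,t+1}-y_t^\top\beta^{k-1})\},(2k-1)\lambda\big),\qquad \beta^k=\beta^{k-1}+\eta x^k .
$$
5. Put $\beta_i=\beta^L$ and run Algorithm 1 on the second half.

Step 3 is the program of Cai et al. (2011). Using a fresh fold at each iteration follows the golfing scheme of Gross (2011). That a sparse inverse can compensate for a dense coefficient vector was shown for independent data by Bradic et al. (2022).

## 3 Theoretical results

### 3.1 Asymptotic distribution of the de-biased estimator

Fix constants $K\ge1$, $\rho\in(0,1)$, $f_*>0$ and $0<\gamma<\kappa\le1/2$.

**Assumption 1.** We have $\|A^l\|\le K\rho^l$ for $l\ge0$, and $|h_t|\le\tau\le1$. The eigenvalues of $\Lambda$ and of every $\operatorname{Var}(e_t)$ lie in $[1/K,K]$. Moreover, $e_t=B_t\xi_t$ for nonrandom matrices $B_t$. The variables $\xi_{kt}$ are independent, with mean zero, variance one, $\operatorname{Var}(\xi_{kt}^2)\ge1/K$, and $\|\xi_{kt}\|_{L^q}\le Kq$ for all $q\ge2$.

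**Assumption 2.** Over every interval of at least $n/L^2$ dates in $\{1,\dots,n\}$, the sample covariance matrix of $(h_t,\dots,h_{t-2L})$ has smallest eigenvalue at least $\tau^2/K$.

**Assumption 3.** We have $\|\tilde A\|\le K$, and $f(z)=\sum_lf_lz^l$ satisfies $|f(z)|\ge f_*$ for $|z|\le1$.

**Assumption 4.** We have $\tau\ge n^{\kappa-1/2}/K$ and $\Delta_n:=\sqrt n/(p\tau)\to0$. The tuning parameters satisfy $L/\log n\to\infty$, $L=n^{o(1)}$ and $\ell\asymp n^\gamma$.

Assumption 2 says that the volatility is not linearly predictable from its own past. It holds with probability tending to one if $h_t/\tau$ is a fixed bounded nondegenerate i.i.d. sequence, or a bounded causal invertible ARMA process. Indeed, the sample autocovariances then converge uniformly at a polynomial rate, and the spectral density is bounded below.

Assumption 4 bounds the dimension only from below. For fixed $\tau$ it asks for $p/\sqrt n\to\infty$. Assumption 3 allows $h_t$ to be recovered from present and past dispersions, and it holds in the following two situations.

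**Proposition 1.** *Let Assumption 1 hold.*

*(a) If $\|A\|\le\rho$, then $\tilde A=0$ satisfies Assumption 3 with $f_*=(1-\rho^2)/(2K)$.*

*(b) Suppose that $\|\xi_{kt}\|_{L^q}\le K\sqrt q$ for $q\ge2$, that $\log p=n^{o(1)}$, and that $\max_i\|a_i\|_1\sqrt{\log(np)/n}\to0$. Run the row-wise Lasso on the first quarter with penalty $\lambda_0=C_0\sqrt{\log(np)/n}$, for a large constant $C_0$. Truncate the singular values of the resulting matrix at $K$ to obtain $\tilde A$. Then Assumption 3 holds with $f_*=1/(2K)$, with probability tending to one.*

Since $\|a_i\|_1\le K\sqrt{s_i}$, part (b) covers every stable $A$ with $\max_is_i=o(n/\log(np))$.

**Theorem 1.** *Let Assumptions 1–4 hold with $\Lambda$ diagonal. Take $\omega_j=u_j$, and let $\tilde A$ and $\beta_i$ be nonrandom with $\|\beta_i\|_2\le K$. Then, for any pair $(i,j)$,*
$$
(\hat a_{ij}-a_{ij})/\widehat{se}_{ij}\xrightarrow{d}\mathcal N(0,1).
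$$
*Furthermore, $c\le\tau\sqrt n\,\widehat{se}_{ij}\le C$ with probability tending to one.*

By Proposition 1(a), the choice $\tilde A=0$, $\beta_i=0$ works for every $A$ with $\|A\|\le\rho$. Constant volatility can be recognized from the data.

**Proposition 2.** *Let $\hat V$ be the sample variance of $\|y_t\|_2^2/p$, $t=1,\dots,n$, and let Assumption 1 hold. Then $P(\hat V>\log n/p)$ tends to zero if $h_t\equiv0$, and to one under Assumptions 2 and 4.*

**Remark 1.** Use (4) when $\hat V>\log n/p$, and the de-biased Lasso otherwise. Under Assumption 1, this rule is asymptotically valid whenever either Theorem 1 above or Theorem 2 of Zhu and Liu (2020) applies. In the latter case it returns their interval with probability tending to one.

### 3.2 Bootstrap and estimated inputs

**Theorem 2.** *Under the conditions of Theorem 1, let $\mathcal G$ be a nonrandom set of pairs with*
$$
\log(2|\mathcal G|)\le n^{o(1)},\qquad \Delta_n^2\log(2|\mathcal G|)\to0 . \tag{5}
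$$
*Then the probability that the intervals of Algorithm 1 cover all $a_{ij}$, $(i,j)\in\mathcal G$, tends to $1-\alpha$. Their maximal length is $O_p\{\sqrt{\log(2|\mathcal G|)}/(\tau\sqrt n)\}$.*

For instance, if $\tau$ is fixed, $p\ge n$ and $\log p=n^{o(1)}$, then $\mathcal G$ may contain all $p^2$ pairs.

We now allow a general $\Lambda$. Let $\tilde q_j$ be the number of non-zero entries of $\Lambda^{-1}u_j$. Unlike $q_j$, this number does not depend on $A$.

**Theorem 3.** *Let Assumptions 1, 2, 4 and condition (5) hold, with $\log p=n^{o(1)}$. Let the matrix $\tilde A$ in Algorithm 2 satisfy Assumption 3 with probability tending to one. Suppose that*
$$
\tilde q_j\le\tau n^{1/2-3\zeta}\quad\text{for all }(i,j)\in\mathcal G .
$$
*Then the conclusions of Theorems 1 and 2 hold for Algorithm 2 and the pairs in $\mathcal G$.*

### 3.3 Lower bounds

Let the errors be independent $\mathcal N_p(0,(1+h_t)\Sigma_e)$ vectors, where the sequence $|h_t|\le1/2$ is arbitrary and known. Let $\mathcal A_s$ be the set of matrices with $\|A\|\le0.6$ and at most $s+1$ non-zero entries in each row. Put
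$$
\varrho=\min\Big\{1,\frac sn\log\Big(1+\frac p{s^2}\Big)\Big\},\qquad V=\sum_{t=-1}^{n+1}(h_t-h_{t-1})^2 .
$$

**Theorem 4.** *Let $\alpha<1/2$, $p\ge25$ and $1\le s\le\sqrt p$. Consider any interval for $a_{12}$ with coverage at least $1-\alpha$ over one of the classes below. Under some member of that class, with probability at least $1/2-\alpha$, its length is at least:*

*(a) $c_\alpha\min\{\varrho,V^{-1/2}\}$, for the class $A\in\mathcal A_s$, $\Sigma_e=I$;*

*(b) $c_\alpha\varrho$, for the class in which $A\in\mathcal A_s$, the eigenvalues of $\Sigma_e$ lie in $[1/2,2]$, and each column of $\Sigma_e^{-1}$ has at most $s+1$ non-zero entries.*

*Here $c_\alpha>0$ depends only on $\alpha$.*

**Remark 2.** Take $s=\lfloor\sqrt p\rfloor$ in (a), so that $\varrho\asymp\min(1,\sqrt p/n)$. Since $V\le4(n+3)\tau^2$, the length $1/(\tau\sqrt n)$ in Theorem 1 is optimal whenever $p\tau^2\ge n$. Suppose instead that the volatility is constant, is Lipschitz in $t/n$, or is piecewise constant with boundedly many breaks. Then $V=O(1)$, and for $p\ge n^2$ no uniformly valid interval over dense matrices shrinks uniformly to a point. Finally, for fixed $\tau$, part (b) shows that the exponent $1/2$ in the condition on $\tilde q_j$ cannot be increased.

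## 4 Conclusion

With common volatility, an entry of a dense transition matrix admits a confidence interval of parametric length. A large dimension helps, because it makes the volatility measurable. For homoscedastic Gaussian errors, such intervals do not exist when $p/n\to\infty$.

The analysis assumes one exogenous volatility factor, and does not cover feedback from the errors to the volatility. It also leaves out dense non-contractive matrices that violate Assumption 3. We have not determined the efficient variance constant, and we report no numerical study. These questions, and higher-order VAR models, remain for future work.

# Supplementary Material

## A Proofs of the theoretical results

We begin with the external results that we use. For martingale differences $d_k$ and $q\ge2$, Rio (2009) gives
$$
\Big\|\sum_kd_k\Big\|_{L^q}^2\le(q-1)\sum_k\|d_k\|_{L^q}^2 . \tag{6}
$$
Parts (a) and (b) below are Proposition 2.1 and Lemma A.1 of Chernozhukov et al. (2017). Part (c) is Theorem 2 of Chernozhukov et al. (2015).

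**Proposition 3.** *Let $U_1,\dots,U_N$ be independent centered vectors in $\mathbb R^J$, $J\ge3$. Suppose that $S=N^{-1/2}\sum_bU_b$ has a covariance matrix $\Xi$ with unit diagonal. Let $Z\sim\mathcal N(0,\Xi)$ and $F(x)=P(\max_kZ_k\le x)$.*

*(a) If $B\ge1$, $E|U_{bk}|^3\le B$, $EU_{bk}^4\le B^2$ and $E\max_kU_{bk}^4\le2B^4$, then*
$$
\sup_x|P(\max_kS_k\le x)-F(x)|\le C\Big\{\frac{B^2\log^7(JN)}N\Big\}^{1/6}+C\Big\{\frac{B^2\log^3(JN)}{\sqrt N}\Big\}^{1/3}.
$$

*(b) $F(x+a)-F(x)\le Ca\sqrt{\log J}$ for $a>0$.*

*(c) If $Z'$ is centered Gaussian with covariance entrywise within $a$ of $\Xi$, then $\sup_x|P(\max_kZ'_k\le x)-F(x)|\le Ca^{1/3}\{1\vee\log(J/a)\}^{2/3}$.*

Write $X\prec a$ if $\|X\|_{L^q}\le Cq^Ca$ for all $q\ge2$. Such bounds multiply, by the Cauchy–Schwarz inequality. Let $\xi$ collect all the $\xi_{kt}$. Applying (6) once and twice gives, for nonrandom $v$ and $Q$,
$$
v^\top\xi\prec\|v\|_2,\qquad \xi^\top Q\xi-\operatorname{tr}Q\prec\|Q\|_F . \tag{7}
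$$

We treat $G$ series at a time, where $\log(2G)\le n^{o(1)}$. The symbol $\psi$ denotes any factor of the form $C\{L\log(nG)\}^C$, so that $\psi=n^{o(1)}$. "With high probability" means with probability $1-O(1/n)$. If each of at most $(nG)^C$ variables is $\prec a$, then all are bounded by $\psi a$ with high probability. This is Markov's inequality with $q\asymp\log(nG)$.

Put $\delta_n=n^{-\kappa/2}$. For large $n$, Assumption 4 gives
$$
p^{-1/2}\le\tau\delta_n,\qquad 1/(\tau\sqrt n)\le K\delta_n^2 . \tag{8}
$$

So that we may later condition on earlier data, we use a slightly more general setting. The matrix $\tilde A$ is nonrandom and $m=|\mathcal T|\ge n/L^2$. At every date whose observation is used,
$$
y_t=\mu_t+\sum_{t_0<s\le t}A^{t-s}e_s,\qquad \|\mu_t\|_2\le n^{-5},\qquad \rho^{t-t_0}\le n^{-5}, \tag{9}
$$
with nonrandom $\mu_t$. The original model is the case $t_0=-\infty$, $\mu_t=0$. Under (9), identities (2) and (3) hold with errors $O(n^{-5})$, measured in operator norm for (2).

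### A.1 Two lemmas

A *product series* is a series
$$
Y_t=(v_1^\top y_{t+1}+v_2^\top y_t)(v_3^\top y_t)
$$
with nonrandom vectors of norm at most $C$. Its population slope is
$$
\pi(Y)=(A^\top v_1+v_2)^\top\Lambda v_3/f_0 .
$$

Following Wu (2005), let $X^{(s)}$ be $X$ recomputed with $\xi_s$ replaced by an independent copy. Call a sequence $X_t$ *$a$-regular* if $X_t\prec a$ and $X_t-X_t^{(s)}\prec a\vartheta^{|t-s|}$ for a constant $\vartheta<1$. Put $\nu_t=D_t-ED_t$.

**Lemma 1.** *Let Assumption 1 hold and $\|\tilde A\|\le K$. Let $X$ be $a$-regular and $X'$ be $a'$-regular.*

*(a) For nonrandom $v$, $\sum_tv_t(X_t-EX_t)\prec a\|v\|_2$.*

*(b) Uniformly in $l$, $\sum_{t\in\mathcal T}\{X_{t-l}X'_t-E(X_{t-l}X'_t)\}\prec aa'\sqrt m$. Also, $\sum_l|\operatorname{Cov}(X_{t-l},X'_t)|\le Caa'$.*

*(c) Product series are $1$-regular, and $\nu$ is $p^{-1/2}$-regular.*

*Proof.* Let $\mathcal P_sX=E(X\mid\xi_u,u\le s)-E(X\mid\xi_u,u<s)$. Then $X-EX=\sum_s\mathcal P_sX$, and Jensen's inequality gives $\|\mathcal P_sX\|_{L^q}\le\|X-X^{(s)}\|_{L^q}$. By (6) and Young's convolution inequality, the sum in (a) is
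$$
\prec a\Big\{\sum_s\Big(\sum_t|v_t|\vartheta^{|t-s|}\Big)^2\Big\}^{1/2}\le Ca\|v\|_2 .
$$
The same argument, with the kernel $\vartheta^{|t-l-s|}+\vartheta^{|t-s|}$, proves the first claim in (b). The projections are orthogonal, so
$$
|\operatorname{Cov}(X_{t-l},X'_t)|\le Caa'\sum_s\vartheta^{|t-l-s|+|t-s|}.
$$
Summing over $l$ proves the second claim.

By (7), $v^\top y_t$ is $1$-regular for bounded $v$. Hence so is a product series.

Finally, write $\tilde e_t=y_t-\tilde Ay_{t-1}=\tilde\mu_t+M_t\xi$, where $M_t$ has $p$ rows and $\|M_t\|+\|\tilde\mu_t\|_2\le C$. The quadratic part of $D_t$ has matrix $M_t^\top M_t/p$, of Frobenius norm at most $Cp^{-1/2}$. Its linear part has norm at most $C/p$. Thus $\nu_t\prec p^{-1/2}$. For $s\le t$, the variable
$$
D_t-D_t^{(s)}=p^{-1}(\tilde e_t-\tilde e_t^{(s)})^\top(\tilde e_t+\tilde e_t^{(s)})
$$
is centered. Its quadratic part has rank at most $p$ and operator norm at most $C\rho^{t-s}/p$, and its linear part has norm at most $C\rho^{t-s}/p$. By (7) it is $\prec\rho^{t-s}p^{-1/2}$. It vanishes for $s>t$. ∎

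Let $\Pi$ be the projection in $\mathbb R^{\mathcal T}$ onto the span of $(1,D_t,\dots,D_{t-L})$.

**Lemma 2.** *Let Assumptions 1–4 hold. There is a nonrandom $w$ with $\|w\|_2\asymp\tau\sqrt m$ and $\|w\|_\infty\le C\tau\sqrt L$. For each product series $Y$ there is a centered $1$-regular sequence $\varepsilon^Y$, which differs from $Y-EY$ by a $p^{-1/2}$-regular sequence. With high probability, for $G$ given product series simultaneously,*
$$
\|\hat w-w\|_\infty\le\psi\delta_n\tau, \tag{10}
$$
$$
\big|\hat w^\top Y-\pi(Y)\|\hat w\|_2^2-w^\top\varepsilon^Y\big|\le(\psi\delta_n+C\Delta_n)\tau\sqrt m, \tag{11}
$$
$$
\|(I-\Pi)Y-\varepsilon^Y\|_2\le\psi, \tag{12}
$$
$$
|\mathcal S(Y)-\pi(Y)|\le\psi/(\tau\sqrt n). \tag{13}
$$

*Proof. Step 1: the weights.* Let $\mathbf D$ be the $m\times(L+1)$ matrix with columns $(D_{t-l})_{t\in\mathcal T}$, $0\le l\le L$, centered at their sample means. Put $\bar{\mathbf D}=E\mathbf D$ and $\mathbf N=\mathbf D-\bar{\mathbf D}$. By (3), the entries of $\bar{\mathbf D}$ are $O(\tau)$.

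Note that $f_l\le C\rho^{2l}$. For a unit vector $v\in\mathbb R^{L+1}$, the entries of $\bar{\mathbf D}v$ are therefore the centered values of $\sum_{k\le2L}(v*f)_kh_{t-k}$, up to $O(n^{-4})$. Parseval's identity and Assumption 3 give $\|v*f\|_2\ge f_*$, and the part of $v*f$ beyond $2L$ has norm $o(1)$. By Assumption 2,
$$
\Gamma=\bar{\mathbf D}^\top\bar{\mathbf D}/(m\tau^2)\succeq cI,\qquad \Gamma_{00}\le C .
$$

Let $\phi$ be column $0$ of $\Gamma^{-1}$ divided by $(\Gamma^{-1})_{00}$, and put $w=\bar{\mathbf D}\phi$. Since $1/\Gamma_{00}\le(\Gamma^{-1})_{00}\le C$, we have $\|\phi\|_2\le C$ and
$$
\|w\|_2^2=m\tau^2/(\Gamma^{-1})_{00}\asymp m\tau^2,\qquad \|w\|_\infty\le C\tau\sqrt L .
$$

The same formulas applied to $\mathbf D$ give $\hat\Gamma$, $\hat\phi$ and $\hat w=\mathbf D\hat\phi$. By Lemma 1(c) and (8), the entries of $\mathbf N$ are at most $\psi\delta_n\tau$ with high probability. Hence $\|\hat\Gamma-\Gamma\|+\|\hat\phi-\phi\|_2\le\psi\delta_n=o(1)$, and (10) follows.

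*Step 2: a regression representation.* By (2),
$$
EY_t=\text{const}+\sum_lg_lh_{t-l}+O(n^{-5}),\qquad g_l=(A^\top v_1+v_2)^\top A^l\Lambda(A^l)^\top v_3 .
$$
The functions $g(z)=\sum_lg_lz^l$ and $f'(z)$ are bounded on $|z|\le1/\rho$. Thus $|f|\ge f_*/2$ on a disc of radius $1+c$. By Cauchy's estimate, the coefficients of $g(z)/f(z)=\sum_l\pi_lz^l$ decay geometrically, and $\pi_0=\pi(Y)$. Since $L/\log n\to\infty$, (3) yields
$$
Y_t=\text{const}+\sum_{l=0}^L\pi_lD_{t-l}+\varepsilon^Y_t+O(n^{-4}),\qquad \varepsilon_t^Y:=Y_t-EY_t-\sum_{l=0}^L\pi_l\nu_{t-l}, \tag{14}
$$
with a nonrandom remainder. The regularity claims follow from Lemma 1(c) and the decay of $\pi_l$.

*Step 3: the error terms.* Write $\varepsilon=\varepsilon^Y$. By (14) and the normal equations for $\hat w$, the expression inside the absolute value in (11) equals
$$
(\hat\phi-\phi)^\top\bar{\mathbf D}^\top\varepsilon+\hat\phi^\top\mathbf N^\top\varepsilon+O(n^{-2}).
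$$
Lemma 1(a) gives $\|\bar{\mathbf D}^\top\varepsilon\|_2\le\psi\tau\sqrt m$, which bounds the first term. For the second term,
$$
(\mathbf N^\top\varepsilon)_l=\sum_t\nu_{t-l}\varepsilon_t-\frac1m\sum_t\nu_{t-l}\sum_t\varepsilon_t .
$$
By Lemma 1(a) and (b), this is within $\psi\sqrt{m/p}\le\psi\delta_n\tau\sqrt m$ of $\sum_t\operatorname{Cov}(\nu_{t-l},\varepsilon_t)$. The absolute values of these last sums add up, over $l$, to at most $Cm/p\le C\Delta_n\tau\sqrt m$. As $\|\hat\phi\|_2\le C$, we obtain (11). Together with $w^\top\varepsilon\prec\tau\sqrt m$ and $\|\hat w\|_2\asymp\tau\sqrt m$, this gives (13).

The same bounds show that $\|\mathbf D^\top\varepsilon\|_2\le\psi\tau\sqrt m$. Therefore
$$
\|\Pi\varepsilon\|_2^2\le\frac1m\Big(\sum_t\varepsilon_t\Big)^2+\frac{C\|\mathbf D^\top\varepsilon\|_2^2}{m\tau^2}\le\psi ,
$$
and (14) gives (12). ∎

### A.2 Proofs of the results in Sections 3.1 and 3.2

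**Proof of Proposition 1.** (a) Here $f_l=\|A^l\Lambda^{1/2}\|_F^2/p$, so $d_l:=\rho^2f_{l-1}-f_l\ge0$. We have $(1-\rho^2z)f(z)=f_0-\sum_{l\ge1}d_lz^l$. For $|z|\le1$, the modulus of the right side is at least
$$
f_0-\sum_{l\ge1}d_l=(1-\rho^2)f(1)\ge(1-\rho^2)/K .
$$
Dividing by $|1-\rho^2z|\le2$ completes this Eneström–Kakeya argument.

(b) Let $m=\lfloor n/4\rfloor$ and $\hat\Sigma=m^{-1}\sum_{t=1}^my_{t-1}y_{t-1}^\top$, so that $E\hat\Sigma\succeq I/K$. Consider $v^\top\hat\Sigma v$ for a unit vector $v$, and the centered scores $m^{-1}\sum_ty_{k,t-1}e_{it}$. Each is a quadratic form in $\xi$ of rank at most $m$ and operator norm at most $C/m$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), each deviates from its mean by more than $x$ with probability at most $2\exp\{-cm\min(x,x^2)\}$.

Hence, with probability tending to one, all scores are at most $\lambda_0/2$ in absolute value. Put $k=\lfloor cn/\log(np)\rfloor$. A union bound over $1/4$-nets, with at most $(9p)^{2k}$ points in total, also gives $|v^\top(\hat\Sigma-E\hat\Sigma)v|\le1/(54K)$ for all $2k$-sparse unit vectors.

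By Lemma 12 in the supplement of Loh and Wainwright (2012), a quadratic form bounded by $a$ on these vectors is bounded by $27a(\|v\|_2^2+\|v\|_1^2/k)$ everywhere. Thus
$$
v^\top\hat\Sigma v\ge(\|v\|_2^2-\|v\|_1^2/k)/(2K).
$$
Let $d$ be the Lasso error in row $i$, for the criterion of mean squared error plus $2\lambda_0\|\cdot\|_1$. The basic inequality gives $d^\top\hat\Sigma d+\lambda_0\|d\|_1\le4\lambda_0\|a_i\|_1$. Hence, uniformly in $i$,
$$
\|d\|_2^2\le C(\lambda_0\|a_i\|_1+\lambda_0^2\|a_i\|_1^2)=o(1).
$$
Truncating singular values is the Frobenius projection onto a convex set containing $A$. Therefore $\sum_{l\ge1}f_l\le C\|\tilde A-A\|_F^2/p=o(1)$, while $f_0\ge1/K$. ∎

**Proof of Theorems 1 and 2.** We prove a statement that also serves for Theorem 3. Work under (9), with $m\ge n/3$. Let $\beta_i,\omega_j$ be nonrandom vectors of norm at most $C$ with $u_j^\top\Lambda\omega_j\ge c$, and put
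$$
\theta_{ij}=\beta_{ij}+\frac{(a_i-\beta_i)^\top\Lambda\omega_j}{u_j^\top\Lambda\omega_j}.
$$
We show that the conclusions of both theorems hold, for general $\Lambda$, provided that
$$
\max_{\mathcal G}|\theta_{ij}-a_{ij}|\le n^{-c}/(\tau\sqrt n). \tag{15}
$$
For diagonal $\Lambda$ and $\omega_j=u_j$, we have $\theta_{ij}=a_{ij}$ exactly. We drop the indices $i,j$ where possible. All bounds on random quantities hold with high probability, simultaneously over $\mathcal G$.

*Step 1: expansion.* Consider the product series
$$
X_t=y_{jt}\,\omega_j^\top y_t,\qquad Y_t=\{y_{i,t+1}-\beta_i^\top y_t-(\theta-\beta_{ij})y_{jt}\}\,\omega_j^\top y_t .
$$
Then $\pi(Y)=0$, $c\le\pi(X)\le C$ and $\hat a-\theta=\hat w^\top Y/\hat w^\top X$. With $\varepsilon=\varepsilon^Y$, Lemma 2 and (8) give
$$
\hat w^\top X\asymp n\tau^2,\qquad |\hat a-\theta|\le\frac\psi{\tau\sqrt n},\qquad |\hat w^\top Y-w^\top\varepsilon|\le(\psi\delta_n+C\Delta_n)\tau\sqrt n . \tag{16}
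$$

*Step 2: the variance.* We show that $\operatorname{Var}(w^\top\varepsilon)\asymp n\tau^2$. The upper bound is Lemma 1(a).

For the lower bound, stack the $y_t$, $t\in\mathcal T\cup(\mathcal T+1)$, as $\mathbf y=\boldsymbol\mu+M\xi$. A block bidiagonal matrix of norm at most $1+K$ maps $\mathbf y$ to its first block followed by the subsequent errors. That vector has covariance at least $I/K$, so $MM^\top\succeq cI$.

Write $w^\top Y=\mathbf y^\top W\mathbf y$ with $W$ symmetric. The $(t+1,t)$ block of $W$ is $w_tu_i\omega_j^\top/2$, and $\|\omega_j\|_2\ge c$. Thus $Q=M^\top WM$ satisfies $\|Q\|_F\ge c\|W\|_F\ge c\|w\|_2$. By Assumption 1,
$$
\operatorname{Var}(\xi^\top Q\xi)=2\sum_{k\ne k'}Q_{kk'}^2+\sum_kQ_{kk}^2\operatorname{Var}(\xi_k^2)\ge c\|w\|_2^2 .
$$
The linear term due to $\boldsymbol\mu$ has standard deviation $O(n^{-3})$. By Lemmas 1(a) and 2, $w^\top(\varepsilon-Y)$ has standard deviation at most $C\|w\|_2/\sqrt p$. Both are $o(\|w\|_2)$, which proves the lower bound.

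*Step 3: independent blocks.* For $t\in I_b$, let $\varepsilon_t^\circ=E(\varepsilon_t\mid\xi_s,s\in I_b)$, and let $d_t$ be the distance from $t$ to $\mathbb Z\setminus I_b$. Revealing the outside shocks one date at a time gives
$$
\|\varepsilon_t-\varepsilon_t^\circ\|_{L^q}\le\sum_{s\notin I_b}\|\varepsilon_t-\varepsilon_t^{(s)}\|_{L^q},
$$
so $\varepsilon_t-\varepsilon_t^\circ\prec\vartheta^{d_t}$. By this bound and Jensen's inequality, resampling $\xi_s$ changes $\varepsilon_t-\varepsilon^\circ_t$ by an amount $\prec\min(\vartheta^{d_t},\vartheta^{|t-s|})$. Hence $\vartheta^{-d_t/2}(\varepsilon_t-\varepsilon_t^\circ)$ is centered and $1$-regular.

Put $R_b=\sum_{t\in I_b}w_t\varepsilon_t$ and $R_b^\circ=\sum_{t\in I_b}w_t\varepsilon_t^\circ$. The $R_b^\circ$ are centered and independent across blocks. Lemma 1(a) gives
$$
R_b-R_b^\circ\prec\tau\sqrt L,\qquad \sum_b(R_b-R_b^\circ)\prec\tau\sqrt{LN},\qquad R_b^\circ\prec\tau\sqrt{L\ell}. \tag{17}
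$$
Since $N\asymp n^{1-\gamma}$, Step 2 shows that $v^2:=\operatorname{Var}(\sum_bR_b^\circ)\asymp n\tau^2$.

Define $U_b=\sqrt NR_b^\circ/v$ and $S=N^{-1/2}\sum_bU_b$, viewed as vectors indexed by $\mathcal G$. Let $\Xi=\operatorname{Var}(S)$. The coordinates of $U_b$ are $\prec\sqrt L$. By (6), $\|S\|_\infty\le\psi$, and $N^{-1}\sum_bU_bU_b^\top$ is entrywise within $\psi/\sqrt N$ of $\Xi$.

*Step 4: the variance estimator.* Algorithm 1 uses $\hat\varepsilon=(I-\Pi)\{Y-(\hat a-\theta)X\}$. By (12), (16) and $\|X\|_2\le\psi\sqrt n$, we have $\|\hat\varepsilon-\varepsilon\|_2\le\psi/\tau$. With (10) and (8), this gives
$$
\Big\{\sum_t(\hat w_t\hat\varepsilon_t-w_t\varepsilon_t)^2\Big\}^{1/2}\le\psi(1+\delta_n\tau\sqrt n)\le\psi\delta_n\tau\sqrt n .
$$
The Cauchy–Schwarz inequality within blocks and (17) now yield
$$
\Big\{\sum_b(\hat R_b-R_b^\circ)^2\Big\}^{1/2}\le\psi(\ell^{1/2}\delta_n+\ell^{-1/2})\tau\sqrt n\le n^{-c}v,
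$$
because $0<\gamma<\kappa$.

It follows that $\sum_b\hat R_b^2=v^2\{1+O(n^{-c})\}$, and so $\widehat{se}\asymp1/(\tau\sqrt n)$. It also follows that the conditionally Gaussian bootstrap vector has covariance entrywise within $Cn^{-c}$ of $\Xi$. Combining (15)–(17), we obtain
$$
\max_{\mathcal G}\Big|\frac{\hat a_{ij}-a_{ij}}{\widehat{se}_{ij}}-S_{ij}\Big|\le C(n^{-c}+\Delta_n). \tag{18}
$$

*Step 5: Gaussian approximation.* For a single pair, Lyapunov's theorem and (18) prove Theorem 1.

For Theorem 2, apply Proposition 3 to the vectors $(U_b,-U_b)$, repeating a coordinate if necessary. We may take $B=\psi$. By (5) and (18), parts (a) and (b) show that the distribution function of the maximal absolute studentized error is uniformly within $o(1)$ of $F$. By part (c), the same is true with high probability of its bootstrap counterpart.

The function $F$ is continuous. Thus $q^*_{1-\alpha}$ lies between the $1-\alpha-o(1)$ and $1-\alpha+o(1)$ quantiles of $F$ with high probability, and the coverage tends to $1-\alpha$. A Gaussian union bound gives $q^*_{1-\alpha}\le\{2\log(2|\mathcal G|/\alpha)\}^{1/2}$, which proves the length bound. ∎

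**Proof of Proposition 2.** Take $\tilde A=0$. By Lemma 1(c), the sample standard deviation of $\nu_t$ is $O_p(p^{-1/2})$. That of $ED_t$ is zero if $h_t\equiv0$. Under Assumptions 2 and 4 it is at least $c\tau$, as follows from $f_0\ge1/K$ and (3) truncated at lag $2L$. In that case, (8) gives $\tau^2\ge n^\kappa/p$. ∎

**Proof of Theorem 3.** Before each fold, and before the second half, condition on all shocks up to the last date $t_0$ used so far. Then $\mu_t=A^{t-t_0}y_{t_0}$, and $t-t_0\ge\sqrt n-L-2$ at the dates used next. By Markov's inequality, $\|y_{t_0}\|_2\le np$ with high probability. Since $\log p=n^{o(1)}$, condition (9) holds, and all earlier estimates are now nonrandom.

Each fold has more than $n/L^2$ dates, so Lemma 2 applies on the event that Assumption 3 holds. The failure probabilities add up to $o(1)$. On fold $0$ the lemma gives $\lambda\asymp n^\zeta\sqrt L/(\tau\sqrt n)$. By (13), the $O(p^2)$ slopes considered on any one fold are therefore within $\lambda$ of their population values, provided that their defining vectors are bounded.

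Put $\Lambda_*=\Lambda/f_0$. Its eigenvalues lie in $[K^{-2},K^2]$.

*Step 1: the vector $\omega_j$.* Let $\omega^*=\Lambda_*^{-1}u_j$ and $\hat\Lambda=\mathcal S_0(y_ty_t^\top)$. Applying (13) to the series $y_{kt}\,\omega^{*\top}y_t$ shows that $\omega^*$ is feasible. Also, $\hat\Lambda$ is entrywise within $\lambda$ of $\Lambda_*$. For $d=\omega_j-\omega^*$, minimality and feasibility give
$$
\|d\|_1\le2\sqrt{\tilde q_j}\,\|d\|_2,\qquad K^{-2}\|d\|_2^2\le d^\top\Lambda_*d\le2\lambda\|d\|_1+\lambda\|d\|_1^2 .
$$
As $\tilde q_j\lambda\to0$, we conclude that
$$
\|d\|_2\le C\sqrt{\tilde q_j}\,\lambda,\qquad \|d\|_1\le C\tilde q_j\lambda . \tag{19}
$$

*Step 2: the vector $\beta_i$.* Put $r^k=\Lambda_*(a_i-\beta^k)$. As long as $\|\beta^{k-1}\|_2\le K^5$, the slope vector computed on fold $k$ is entrywise within $\lambda$ of $r^{k-1}$. In particular $|x^1|\le|r^0|$ entrywise, so $\|x^1\|_2\le K^3$.

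Soft thresholding shows that $z^k=r^{k-1}-x^k$ satisfies $\|z^k\|_\infty\le2k\lambda$. Moreover,
$$
r^k=(I-\eta\Lambda_*)x^k+z^k .
$$
The next threshold, $(2k+1)\lambda$, absorbs both $z^k$ and the new estimation error. Hence $|x^{k+1}|\le|(I-\eta\Lambda_*)x^k|$ entrywise. For large $n$ we have $\eta K^2\le1$, so
$$
\|x^{k+1}\|_2\le(1-\eta K^{-2})\|x^k\|_2 .
$$
Summing this geometric series gives $\|\beta^k\|_2\le K^5$ at every stage, which closes the induction. Since $\eta L/\log n\to\infty$,
$$
\|r^L\|_\infty\le K^3e^{-\eta L/K^2}+2L\lambda\le3L\lambda . \tag{20}
$$

*Step 3: the remaining bias.* We have $a_{ij}-\beta_{ij}=\omega^{*\top}r^L$ and $u_j^\top\Lambda_*\omega_j=1+u_j^\top\Lambda_*d=1+o(1)$. Therefore
$$
\theta_{ij}-a_{ij}=\frac{d^\top r^L-(\omega^{*\top}r^L)(u_j^\top\Lambda_*d)}{1+u_j^\top\Lambda_*d}.
$$
By (19), (20) and $\|\omega^*\|_1\le K^2\sqrt{\tilde q_j}$, its absolute value is at most
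$$
C\tilde q_jL\lambda^2\le CL^2n^{-\zeta}/(\tau\sqrt n).
$$
Thus (15) holds. The proof of Theorems 1 and 2 applies conditionally to the second half, and its bounds are uniform over the conditioning values just described. Taking expectations completes the proof. ∎

### A.3 Proof of the result in Section 3.3

**Proof of Theorem 4.** We use a sparse mixture prior in the manner of Cai and Guo (2017), and place the hidden direction one period in the past.

*Step 1: construction for (a).* Let $M=\lfloor(p-2)/(2s)\rfloor$, so that $M\ge p/(8s)$. For a small $\epsilon\in(0,1)$ depending only on $\alpha$, put
$$
r=\frac\epsilon{112}\min\{\varrho,V^{-1/2}\},\qquad \theta=\frac r{2(1+r)} .
$$
Draw $\delta\in\mathbb R^{sM}$ by choosing one coordinate uniformly and independently from each of $s$ groups of size $M$. Set the chosen coordinates to $\sqrt{r/s}$ and the others to zero, so that $\|\delta\|_2^2=r$.

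Let $x_t$ and $v_t$ be two disjoint groups of $sM$ series, not containing series 1 and 2. Define
$$
x_t=e_t^x,\qquad v_t=\tfrac12x_{t-1}+e_t^v,\qquad y_{2t}=\delta^\top x_{t-1}+e_{2t},
$$
$$
y_{1,t+1}=\pm(\delta^\top v_t-\theta y_{2t})+e_{1,t+1}.
$$
The remaining rows of $A$ are zero. Then $a_{12}=\mp\theta$ and $\|A\|^2=\max(1/4+r,\,r+\theta^2)$, so $A\in\mathcal A_s$.

Write $\sigma_t^2=1+h_t$, $z_t=(x_{t-1}/\sigma_{t-1},e_t^v/\sigma_t)$ and $\chi_t=(y_{2t},y_{1,t+1})$. The pairs $(z_t,\chi_t)$ are independent over $t$. Apart from independent series that carry no information, the data are a fixed function of these pairs for $-1\le t\le n+1$.

Let $P_\pm$ be the joint law of the pairs, averaged over $\delta$. The marginal laws of $z_t$ and $\chi_t$ do not depend on $\delta$. Let $Q_\pm$ be the product of all these marginal laws.

*Step 2: $Q_+$ is close to $Q_-$.* The variances of the coordinates of $\chi_t$ do not depend on the sign. Since $(1/2-\theta)r=\theta$,
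$$
\operatorname{Cov}(y_{1,t+1},y_{2t})=\pm\{(1/2-\theta)r\sigma_{t-1}^2-\theta\sigma_t^2\}=\pm\theta(h_{t-1}-h_t).
$$
The eigenvalues of $\operatorname{Var}(\chi_t)$ lie in $[1/4,C]$. Hence the Kullback–Leibler divergence between $Q_+$ and $Q_-$ is at most $C\theta^2V\le C\epsilon^2$.

*Step 3: $P_\pm$ is close to $Q_\pm$.* Standardize $\chi_t$ to have identity covariance. Given $\delta$, its cross-covariance with $z_t$ is then $H_t\otimes\delta^\top$, where $H_t$ does not depend on $\delta$ and
$$
\|H_t\|_F^2\le4\{\sigma_{t-1}^2+(1/2-\theta)^2\sigma_{t-1}^2+\sigma_t^2\}\le14 .
$$
For symmetric $E_1,E_2$ of norm below one, the likelihood ratios of $\mathcal N(0,I+E_1)$ and $\mathcal N(0,I+E_2)$ have inner product $\det(I-E_1E_2)^{-1/2}$ under $\mathcal N(0,I)$. For independent draws $\delta,\delta'$, this gives
$$
\int\frac{dP_\pm^2}{dQ_\pm}=E\prod_t\det(I_2-\delta^\top\delta'\,H_tH_t^\top)^{-1}\le E\exp(112\,n\,\delta^\top\delta').
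$$
Here we used $0\le14\,\delta^\top\delta'\le1/2$, the bound $(1-u)^{-1}\le e^{2u}$ on $[0,1/2]$, and $n+3\le4n$.

Now $s\,\delta^\top\delta'/r$ is binomial with parameters $(s,1/M)$, and $112nr/s\le\epsilon\log(1+p/s^2)$. The last expectation is therefore at most
$$
\exp\Big[\frac{8s^2}p\Big\{\Big(1+\frac p{s^2}\Big)^\epsilon-1\Big\}\Big]\le e^{8\epsilon}.
$$

*Step 4: the length.* For small enough $\epsilon$, Steps 2 and 3 bound the total variation distance between $P_+$ and $P_-$ by $1/2-\alpha$. Under $P_+$, the interval then contains both $\theta$ and $-\theta$ with probability at least $1-2\alpha-(1/2-\alpha)=1/2-\alpha$. The same holds for some fixed $\delta$. As $2\theta\ge r/2$, part (a) follows.

For (b), take $r=\epsilon\varrho/112$ and define $\theta,\delta$ as before. Let $x_t$, $e'_{2t}$ and $e_{1t}$ have independent $\mathcal N(0,\sigma_t^2)$ coordinates, and set
$$
y_{2t}=\delta^\top x_t+e'_{2t},\qquad y_{1,t+1}=\pm(\tfrac12\delta^\top x_t-\theta y_{2t})+e_{1,t+1}.
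$$
Only the first row of $A$ is non-zero. With $\delta$ embedded in $\mathbb R^p$, we have $\Sigma_e=(I+u_2\delta^\top)(I+u_2\delta^\top)^\top$, whose eigenvalues lie in $[1/2,2]$. Its inverse $I-u_2\delta^\top-\delta u_2^\top+\delta\delta^\top$ has at most $s+1$ non-zero entries in each column.

In this model $\operatorname{Cov}(y_{1,t+1},y_{2t})=0$ for every volatility path, so $Q_+=Q_-$. Steps 3 and 4 apply with $z_t=x_t/\sigma_t$. ∎
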